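# On the convergence of undominated no-regret learning in selfish routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated non-atomic routing game, no-regret learning keeps traffic near Nash equilibrium on most days, but not on every day. Convergence of the whole sequence is known for update rules of particular forms. We show that it follows from a rationality condition that says nothing about form: a player never follows a plan if another plan has smaller worst-case future regret against every path. Suppose all players are undominated in this sense, each with her own algorithm, feedback and regret bound. Then the excess potential on day $T$ is at most $O(\log T)$ times their average regret bound per day. Any regret bound that can be met can be met by an undominated algorithm. Day-to-day convergence is therefore available at the minimax regret rate, up to a logarithm, under general partial feedback. The proof goes through a player's regret against her own earlier strategies. It also covers mixtures with standard algorithms such as Hedge and regret matching, and gives a high-probability bound when latencies are random.

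## 1. Introduction

Routing games describe drivers or packets sharing a congested network, and their Nash (or Wardrop) equilibria are the usual prediction for the resulting traffic. These equilibria minimize a convex potential (Beckmann et al., 1956), so a planner can compute them. Whether the players find them is a separate question, since each player sees little of the network and adapts in her own way.

No-regret learning is an attractive model because it constrains a player's performance and leaves her method open. Blum et al. (2006) showed that it keeps traffic near equilibrium on most days. It cannot guarantee this on all days: if everyone takes a bad path on days $1,2,4,8,\dots$, regret grows by only $O(\log T)$. Krichene et al. (2014) asked when the actual sequence of flows converges. They proved that it does for no-regret algorithms that approximate the replicator dynamics, assuming full information, Lipschitz latencies and a discount sequence common to all players. They left heterogeneous discounts, noise and bandit feedback open.

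Later results also start from an update formula. Krichene et al. (2015) obtained rates for stochastic mirror descent with population-specific step sizes, using the last-iterate argument of Shamir & Zhang (2013). Orabona & Pál (2021) extended that argument to follow-the-regularized-leader. Purpose-built methods achieve faster rates in non-atomic games (Vu et al., 2021) and handle semi-bandit feedback in symmetric atomic games (Michou et al., 2026). Such results give up the main appeal of the no-regret model, which is that we need not know what the players run.

We prove convergence without assuming an update formula. Call a no-regret algorithm *undominated* if, after every history, no other way of continuing has strictly smaller worst-case regret against every path. Our main result (Theorem 2) is that any population of undominated learners with regret $O(\sqrt T)$ has excess potential $O(\log T/\sqrt T)$ on day $T$, for every $T$. Other regret bounds give corresponding rates. Latencies need only be continuous, and the players need not share any parameter or observe the same things.

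Every algorithm can be improved to an undominated one, so this conclusion costs nothing in regret, whatever the feedback (Corollary 1). Zero-sum games behave differently: there, under bandit feedback, uncoupled last-iterate convergence is polynomially slower than convergence of averages (Fiegel et al., 2025).

The central step is that undominated algorithms have small regret against their own earlier strategies (Proposition 1). Passing from this property to single days uses the argument of Shamir & Zhang. Pareto frontiers of regret guarantees were studied by Koolen (2013) and Lattimore (2015), and their recursive structure by Kamble et al. (2024). Lattimore & György (2021) related learning under general feedback to mirror descent. To our knowledge, dominance has not previously been connected with convergence of play.

Section 2 gives the model and Section 3 treats individual learners. Section 4 proves convergence, examines the logarithmic factor, and treats random latencies.

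## 2. The model

### 2.1. Non-atomic routing game

The players form a non-atomic measure space $(\mathcal X,m)$ of total mass one, partitioned into populations $\mathcal X_1,\dots,\mathcal X_K$ with masses $F_k>0$. They travel on a finite directed graph with edge set $\mathcal E$. Population $k$ chooses from a set $\mathcal P_k$ of simple paths joining a source to a different destination.

A *distribution* is an element $\mu=(\mu^k)_k$ of the product of simplices $\Delta=\prod_k\Delta^{\mathcal P_k}$. It puts the load $\phi_e=\sum_kF_k\sum_{p\ni e}\mu^k_p$ on edge $e$, whose latency is then $c_e(\phi_e)$.

**Assumption 1.** *Each $c_e:[0,1]\to\mathbb R_+$ is continuous and non-decreasing. The unit of time is chosen so that $\sum_{e\in p}c_e(1)\le1$ for every path $p$.*

A *state* is a vector $\theta\in\mathbb R^{\mathcal E}$. In state $\theta$, path $p$ has loss $\ell_p(\theta)=\sum_{e\in p}\theta_e$, and $\ell^k(\theta)$ denotes the loss vector of population $k$. The distribution $\mu$ produces the state $\theta(\mu)=(c_e(\phi_e))_e$. We write $\langle\ell,z\rangle_F=\sum_kF_k\langle\ell^k,z^k\rangle$.

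### 2.2. Nash equilibria and the potential function

**Definition 2.1** (Nash equilibrium)**.** *A distribution $\mu$ is a Nash equilibrium if each $\mu^k$ is supported on paths of $\mathcal P_k$ with minimal loss in state $\theta(\mu)$. The set of equilibria is denoted $\mathcal N$.*

Let $V(\mu)=\sum_e\int_0^{\phi_e}c_e(u)\,du$.

**Theorem 1** (Beckmann et al., 1956)**.** *The function $V$ is convex, and $\mathcal N$ is its set of minimizers on $\Delta$.*

Write $V_{\mathcal N}$ for the minimum. The gradient inequality for $V$ reads
$$V(\mu)-V(\nu)\le\langle\ell(\theta(\mu)),\mu-\nu\rangle_F.\tag{1}$$
By compactness, a sequence of distributions converges to the set $\mathcal N$ if and only if its potentials converge to $V_{\mathcal N}$.

## 3. No-regret learning in the repeated routing game

### 3.1. The online learning framework

A player of population $k$ does not know how states are generated. She guards against all sequences from a set $\Theta_k$.

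**Assumption 2.** *The set $\Theta_k$ is compact and contains the box $\prod_e[0,c_e(1)]$. For each $\theta\in\Theta_k$ we have $\ell^k(\theta)\in[0,1]^{\mathcal P_k}$, and some $\theta'\in\Theta_k$ satisfies $\ell^k(\theta')=\mathbf 1-\ell^k(\theta)$.*

Thus the player considers it possible that any advantage of one path over another will be reversed. On parallel links, the usual choice $[0,1]^{\mathcal E}$ qualifies. The assumption does not restrict the game. One can always take the union of the box and its image under $\theta\mapsto\theta^0-\theta$, where $\theta^0$ is the indicator of the edges leaving the source.

**Definition 3.1** (Feedback model and algorithm)**.** *A feedback model assigns to each path and each state in $\Theta_k$ a finitely supported distribution on an arbitrary set of signals. A history is a finite sequence of (path, signal) pairs. An algorithm is a map from histories to $\Delta^{\mathcal P_k}$.*

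Examples include full information, semi-bandit and bandit feedback, and observations that are rounded, randomly lost or corrupted by discrete noise.

On day $\tau\ge1$ the algorithm proposes a mixed strategy $q^{(\tau)}$. The player draws a path from it and receives a signal. Given the states $\theta^{(1)},\dots,\theta^{(\tau-1)}$, the law of her path on day $\tau$ is her *mean strategy* $\pi^{(\tau)}=\mathbb E\,q^{(\tau)}$.

In the game, every player $x$ has her own feedback model and algorithm. Play is defined recursively by
$$\mu^{k(\tau)}=\frac1{F_k}\int_{\mathcal X_k}\pi^{(\tau)}(x)\,dm(x),\qquad\theta^{(\tau)}=\theta(\mu^{(\tau)}).\tag{2}$$
This is the usual aggregation of independent private randomness over a continuum (Sun, 2006). Quantities integrated over players are assumed measurable. The flows are deterministic, and each player faces a sequence of states that she cannot influence.

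### 3.2. Regret and self-regret

For the rest of this section, fix a player with $n\ge2$ paths and drop the index $k$. Given a sequence of states, put $\ell^{(\tau)}=\ell(\theta^{(\tau)})$.

**Definition 3.2** (Regret, self-regret and rate)**.** *For $s\le t$, the regret and the self-regret are*
$$R^{(t)}=\max_p\sum_{\tau=1}^t\big(\langle\ell^{(\tau)},\pi^{(\tau)}\rangle-\ell^{(\tau)}_p\big),\qquad S^{(s,t)}=\sum_{\tau=s}^t\langle\ell^{(\tau)},\pi^{(\tau)}-\pi^{(s)}\rangle.$$
*A budget is a positive non-increasing sequence $b=(b_\tau)$. It is regular if $b_1\ge1$ and $\sqrt\tau\,b_\tau$ is non-decreasing. An algorithm has rate $b$ if, for all sequences of states and all $s\le t$,*
$$R^{(t)}\le\sum_{\tau\le t}b_\tau,\qquad S^{(s,t)}\le(t-s+1)\,b_s.$$

Self-regret is the amount the player would have saved by freezing her strategy on day $s$. A regret bound of order $T^a$, with $\frac12\le a<1$, corresponds to a regular budget of order $\tau^{a-1}$.

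### 3.3. Undominated algorithms

An *adversary* looks at the history and either chooses the next state in $\Theta$ or stops. The number $J\ge0$ of days it plays must be bounded. Fix a budget $b$. The *exposure* of an algorithm $\alpha$ to path $p$, when $\alpha$ is started after day $t$, is
$$g^t_p(\alpha)=\sup\ \mathbb E\sum_{i=1}^J\big(\ell_{A_i}(\theta_i)-\ell_p(\theta_i)-b_{t+i}\big)\in[0,\infty].$$
The supremum is over adversaries, and $A_i$ and $\theta_i$ are the $i$-th path and state. Exposure is worst-case future regret in excess of the remaining budget.

Let $\alpha_h$ denote the continuation of $\alpha$ after history $h$. An adversary either stops at once, or chooses a state and then a new adversary for each of the finitely many outcomes $(A,\sigma)$ of the first day. Hence
$$g^t_p(\alpha)=\max\Big\{0,\ \sup_{\theta\in\Theta}\mathbb E\big[\ell_A(\theta)-\ell_p(\theta)-b_{t+1}+g_p^{t+1}(\alpha_{(A,\sigma)})\big]\Big\}.\tag{3}$$
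A history is *reachable* if it has positive probability under some sequence of states.

**Definition 3.3** (Undominated algorithm)**.** *An algorithm $\alpha$ meets the budget $b$ if $g^0_p(\alpha)=0$ for all $p$. It is undominated for $b$ if, in addition, there is no reachable history $h$, of length $t$ say, and no algorithm $\alpha'$ such that*
$$g^t_p(\alpha')<g^t_p(\alpha_h)\quad\text{for every path }p.$$

Meeting the budget is an anytime bound on expected regret. Being undominated means never passing up a plan that is strictly safer against every path. A player who meets her budget and always minimizes her worst-case total regret net of that budget is undominated. So is one who always minimizes some weighted average of her exposures.

The definition does not mention step sizes, regularizers or past strategies. It nevertheless controls self-regret.

**Proposition 1.** *In any feedback model, an algorithm that is undominated for $b$ has rate $2b$.*

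*Proof.* The regret bound holds because the algorithm $\alpha$ meets $b$. By (3) and the non-negativity of exposures, $\alpha$ has finite exposures after every reachable history.

Fix a reachable history $h$ of length $s-1$. Put $y^0=g^{s-1}(\alpha_h)$ and
$$\mathcal U=\{y\in\mathbb R^n:\ y\ge g^{s-1}(\alpha')\text{ for some algorithm }\alpha'\}.$$
This set is convex. Indeed, tossing a coin once to choose between two algorithms gives the same law of histories, against every adversary, as a single algorithm (Kuhn, 1953). That algorithm averages the two mixed strategies using the posterior probabilities of the coin. Its exposures are at most the corresponding averages of the two exposures.

Since $\alpha$ is undominated, $\mathcal U$ is disjoint from the open orthant $\{y:y_p<y^0_p\text{ for all }p\}$. A hyperplane separating the two sets has a non-negative normal. Normalizing it, we obtain a probability vector $u$, depending only on $h$, such that
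$$\langle u,y\rangle\ge\langle u,y^0\rangle\quad\text{for all }y\in\mathcal U.\tag{4}$$

Now fix any states for days $s,\dots,t$, and let $h'$ be the random history at the end of day $t$. Iterating (3) gives, for each $p$,
$$y^0_p\ge\mathbb E\Big[\sum_{\tau=s}^t\big(\langle\ell^{(\tau)},q^{(\tau)}\rangle-\ell_p^{(\tau)}-b_\tau\big)+g^t_p(\alpha_{h'})\ \Big|\ h\Big].$$
The plan $\alpha_{h'}$ could have been started after day $s-1$. Since $b$ is non-increasing, $g^t(\alpha_{h'})\ge g^{s-1}(\alpha_{h'})$, and so $g^t(\alpha_{h'})\in\mathcal U$. Averaging the last display with weights $u_p$ and applying (4) yields
$$\mathbb E\Big[\sum_{\tau=s}^t\langle\ell^{(\tau)},q^{(\tau)}-u\rangle\ \Big|\ h\Big]\le\sum_{\tau=s}^tb_\tau.\tag{5}$$

It remains to replace $u$ by $q^{(s)}$. The case $t=s$ of (5) says that $\langle\ell(\theta),q^{(s)}-u\rangle\le b_s$ for every $\theta\in\Theta$. Applying this to the reversed state of Assumption 2, we get
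$$\langle\ell(\theta),u-q^{(s)}\rangle=\langle\mathbf 1-\ell(\theta),q^{(s)}-u\rangle\le b_s.$$
Add this inequality to (5) once for each of the days $s,\dots,t$, and average over $h$. The result is $S^{(s,t)}\le2(t-s+1)b_s$. □

**Remark 1.** Exact optimization is not needed. Suppose only that, before each day $s$, no plan lowers every exposure by more than $b_s$. Separating at $y^0-b_s\mathbf 1$ instead gives rate $4b$.

We next show that undominated algorithms exist whenever regret can be controlled. Say that a feedback model has *minimax regret at most $CT^a$* if, for each horizon $T$, some algorithm has expected regret at most $CT^a$ against each fixed path, for every adversary that plays $T$ days.

**Proposition 2.** *(a) If some algorithm meets $b$, then some algorithm is undominated for $b$.*

*(b) If the minimax regret is at most $CT^a$, with $\frac12\le a<1$, then some algorithm meets $b_\tau=4C\tau^{a-1}$.*

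*Proof.* (a) The algorithms form a product of simplices, which is compact in the product topology. Against a fixed adversary only finitely many histories can occur, so the expectation defining exposure is continuous in the algorithm. Hence each $g_p^t$ is lower semicontinuous.

Any $\alpha$ with finite $g^t(\alpha)$ can therefore be replaced by a minimizer of $\sum_pg^t_p$ over the compact set $\{\alpha':g^t(\alpha')\le g^t(\alpha)\}$. No algorithm has smaller exposure than this minimizer in every coordinate.

Start from an algorithm that meets $b$. At stage $t=0,1,\dots$, make this replacement after every reachable history of length $t$. By (3), exposures after shorter reachable histories do not increase. The algorithm thus still meets $b$, and the exposures treated at the next stage are finite.

Stage $t$ leaves the first $t$ days unchanged, so the algorithms converge pointwise. By lower semicontinuity, the exposure of the limit after a reachable history of length $t$ is at most the one obtained at stage $t$. The limit is therefore undominated.

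(b) On each block of days $2^j\le\tau<2^{j+1}$, run the algorithm for horizon $2^j$ afresh. Stopping inside a block produces the same regret as playing the state $0$ for the rest of it. Conditionally on being entered, block $j$ thus contributes at most $C2^{ja}$. The expected regret against any path is at most
$$\mathbb E\sum_{j:\,2^j\le J}C2^{ja}\le4C\,\mathbb EJ^a\le\mathbb E\sum_{\tau\le J}b_\tau.\qquad□$$

### 3.4. Standard algorithms

Familiar algorithms need not be undominated, but their self-regret can be bounded directly. For those that tune themselves to the data, we need a bound that depends on the data.

**Definition 3.4** (Self-tuned algorithm)**.** *An algorithm is self-tuned with constant $C$ if, for every sequence of states, there are numbers $0=N_0\le N_1\le\cdots$ with*
$$N_\tau^2-N_{\tau-1}^2\le C^2,\qquad R^{(t)}\le N_t,\qquad S^{(s,t)}\le N_t-N_{s-1}.$$

Let $\psi$ be a continuous function from the simplex to $[0,H]$ that is $1$-strongly convex for $\|\cdot\|_1$, and let $0\le\beta_1\le\beta_2\le\cdots$. *Follow-the-regularized-leader* (FTRL) plays
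$$w^{(\tau)}\in\arg\min_w\ \langle L^{(\tau-1)},w\rangle+\beta_\tau\psi(w),\qquad L^{(\tau)}=\sum_{i\le\tau}\ell^{(i)}.$$
The entropic regularizer, with $H=\log n$, gives Hedge.

**Proposition 3.** *(a) With full information, FTRL with $\beta_\tau=\beta\tau^a$, where $\beta>0$ and $0<a<1$, has rate $O(\tau^{-\min(a,1-a)})$.*

*(b) Suppose the player sees only a signal in $[0,1]$ whose mean is the loss of her own path. Then an anytime form of bandit exponential weights (Dani et al., 2008; Bubeck et al., 2012) has rate $5\sqrt{|\mathcal E|\log n/\tau}$.*

*(c) With full information, AdaHedge (de Rooij et al., 2014), regret matching on expected losses (Hart & Mas-Colell, 2000) and regret matching$^+$ (Tammelin, 2014) are self-tuned.*

*Proof.* We begin with a computation that is essentially Lemma 13 of Orabona & Pál (2021). Let $\Psi_\tau(L)=\min_w\{\langle L,w\rangle+\beta_\tau\psi(w)\}$ and
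$$\delta_\tau=\langle\ell^{(\tau)},w^{(\tau)}\rangle-\Psi_\tau(L^{(\tau)})+\Psi_\tau(L^{(\tau-1)})\ge0.$$
Since $\Psi_\tau\le\Psi_{\tau+1}$,
$$\sum_{\tau=s}^t\langle\ell^{(\tau)},w^{(\tau)}\rangle\le\Psi_t(L^{(t)})-\Psi_s(L^{(s-1)})+\sum_{\tau=s}^t\delta_\tau.$$
The second minimum is attained at $w^{(s)}$. Bounding the first by its objective at $w^{(s)}$ gives
$$\sum_{\tau=s}^t\langle\ell^{(\tau)},w^{(\tau)}-w^{(s)}\rangle\le H(\beta_t-\beta_s)+\sum_{\tau=s}^t\delta_\tau.\tag{6}$$
Taking $s=1$ and using a vertex instead bounds the regret by $H\beta_t+\sum_{\tau\le t}\delta_\tau$. Both bounds hold for arbitrary real loss vectors.

(a) Strong convexity gives $\delta_\tau\le1/(2\beta_\tau)$. Combine this with $t^a-s^a\le(t-s)s^{a-1}$ and $t^a\le\sum_{\tau\le t}\tau^{a-1}$.

(b) Let $\chi_p$ be the incidence vector of path $p$, and let $d\le|\mathcal E|$ be the dimension of the span of these vectors. Put $\Sigma_q=\sum_pq_p\chi_p\chi_p^\top$, with inverses taken on the span. By the theorem of Kiefer & Wolfowitz (1960), some distribution $\nu$ satisfies $\chi_p^\top\Sigma_\nu^{-1}\chi_p\le d$ for all $p$.

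Set $\beta_\tau=\max(2d,\sqrt{d\tau/\log n})$. The player draws $A$ from $q=(1-d/\beta_\tau)w^{(\tau)}+(d/\beta_\tau)\nu$, observes $\sigma$, and feeds Hedge the estimates $\hat\ell_p=\sigma\,\chi_p^\top\Sigma_q^{-1}\chi_A$. These are conditionally unbiased and satisfy $|\hat\ell_p|\le\beta_\tau$. Moreover $\mathbb E\sum_pw_p^{(\tau)}\hat\ell_p^2\le2d$, because $w^{(\tau)}\le2q$. The inequality $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives $\mathbb E\delta_\tau\le2d/\beta_\tau$.

Put $\rho_\tau=\sqrt{d\log n/\tau}$, so that $d/\beta_\tau\le\rho_\tau$ and $H(\beta_t-\beta_s)\le(t-s)\rho_s$. Take expectations in (6). Replacing $w$ by $q$ costs at most $2\rho_s$ per day, so $S^{(s,t)}\le5(t-s+1)\rho_s$. Similarly, $R^{(t)}\le H\beta_t+3\sum_{\tau\le t}\rho_\tau$. If $t\ge4d\log n$, then $H\beta_t=t\rho_t$. Otherwise $R^{(t)}\le t\le2t\rho_t$. In both cases $R^{(t)}\le5\sum_{\tau\le t}\rho_\tau$.

(c) AdaHedge is Hedge with $H\beta_\tau=D_{\tau-1}$, where $D_\tau=\sum_{i\le\tau}\delta_i$. From $\delta_\tau\le\min(1,1/(2\beta_\tau))$ we get $D_\tau^2-D_{\tau-1}^2\le H+1$. By (6) and the regret bound, $N_\tau=2D_\tau$ has the required properties.

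For regret matching, put $r_p^{(\tau)}=\langle\ell^{(\tau)},q^{(\tau)}\rangle-\ell_p^{(\tau)}$, $Q^{(0)}=0$ and $Q^{(\tau)}=Q^{(\tau-1)}+r^{(\tau)}$. Regret matching$^+$ takes the positive part after each update. In both, $q^{(\tau+1)}$ is proportional to $(Q^{(\tau)})^+$, and the strategy is unchanged if this vector is zero.

Let $N_\tau=\|(Q^{(\tau)})^+\|_2$. Then $R^{(t)}\le N_t$. Also $N_\tau^2\le N_{\tau-1}^2+n$, because $r^{(\tau)}$ is orthogonal to $(Q^{(\tau-1)})^+$.

Suppose inductively that $N_0\le\dots\le N_{s-1}$. Then $\langle q^{(s)},Q^{(s-1)}\rangle=\|q^{(s)}\|_2N_{s-1}$. This is immediate if $N_{s-1}>0$. Otherwise the strategy has never changed, and both sides vanish. Therefore
$$S^{(s,t)}\le\langle q^{(s)},Q^{(t)}-Q^{(s-1)}\rangle\le\|q^{(s)}\|_2(N_t-N_{s-1}).$$
Since $S^{(s,s)}=0$, this gives $N_s\ge N_{s-1}$ and completes the induction. Finally, $\|q^{(s)}\|_2\le1$. □

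## 4. Convergence to Nash equilibria

### 4.1. From averages to single days

Let $v_\tau=V(\mu^{(\tau)})-V_{\mathcal N}\ge0$. The following identity underlies the argument of Shamir & Zhang (2013); see also Lemma 10 of Orabona & Pál (2021).

**Lemma 1.** *For any real sequence $(v_\tau)$,*
$$v_T=\frac1T\sum_{\tau=1}^Tv_\tau+\sum_{j=1}^{T-1}\frac1{j(j+1)}\sum_{\tau=T-j}^T(v_\tau-v_{T-j}).$$

*Proof.* Let $a_j$ be the mean of the last $j$ terms of $v_1,\dots,v_T$. Then $a_j-a_{j+1}=(a_{j+1}-v_{T-j})/j$. Sum over $1\le j<T$. □

For each player, define along the play of the game
$$Z^{(T)}=\frac{R^{(T)}}T+\sum_{j=1}^{T-1}\frac{S^{(T-j,T)}}{j(j+1)}.$$

**Proposition 4.** *For every $T$ we have $v_T\le\int Z^{(T)}(x)\,dm(x)$. Moreover:*

*(a) a player with regular rate $b$ has $Z^{(T)}\le(5+\log T)b_T$;*

*(b) a self-tuned player with constant $C$ has $Z^{(T)}\le4C$ and $\limsup_TZ^{(T)}\le0$.*

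*Proof.* Apply (1) with $\nu\in\mathcal N$, and then with $\nu=\mu^{(s)}$. By (2),
$$\sum_{\tau\le T}v_\tau\le\int R^{(T)}dm,\qquad\sum_{\tau=s}^T(v_\tau-v_s)\le\int S^{(s,T)}dm.$$
Lemma 1 gives the first claim.

(a) Regularity gives $b_s\le b_T\sqrt{T/s}$ for $s\le T$. Hence $R^{(T)}/T\le2b_T$, and the remaining sum is at most
$$\sum_{j<T}\frac{b_{T-j}}j\le b_T\sum_{j<T}\Big(\frac1j+\frac1{\sqrt{T(T-j)}}\Big)\le(3+\log T)b_T.$$

(b) We have $R^{(T)}/T\le C/\sqrt T$ and $S^{(T-j,T)}\le N_T-N_{T-j-1}\le C\sqrt{j+1}$. As $\sum_jj^{-3/2}<3$, this gives $Z^{(T)}\le4C$.

For fixed $j$, the difference $N_T-N_{T-j-1}$ tends to zero. This is clear if $(N_T)$ is bounded, and otherwise the difference is at most $C^2(j+1)/N_T$. Dominated convergence in $j$ finishes the proof. □

### 4.2. Strong convergence to Nash equilibria

**Theorem 2.** *Suppose that each player $x$ uses an algorithm that is undominated, in her own feedback model, for a regular budget $b(x)$. Then on every day $T$,*
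$$V(\mu^{(T)})-V_{\mathcal N}\le2(5+\log T)\int_{\mathcal X}b_T(x)\,dm(x).$$
*In particular, if the average budget is $o(1/\log T)$, the whole sequence $(\mu^{(T)})$ converges to the set of Nash equilibria.*

*Proof.* By Proposition 1, player $x$ has the regular rate $2b(x)$. Apply Proposition 4(a). □

**Corollary 1.** *Suppose the players have finitely many feedback models, each with minimax regret at most $CT^a$, where $C\ge1$ and $\frac12\le a<1$. Each model then admits an algorithm with regret at most $8CT^a$ on every sequence of states and at every horizon, such that when the players use these algorithms,*
$$V(\mu^{(T)})-V_{\mathcal N}\le8C(5+\log T)\,T^{a-1}\quad\text{for all }T.$$

*Proof.* Proposition 2 provides algorithms that are undominated for the regular budget $4C\tau^{a-1}$, whose partial sums are at most $8CT^a$. Apply Theorem 2. □

**Corollary 2.** *Divide the players into finitely many groups. Let each group use either an algorithm from Proposition 3 or an algorithm that is undominated for a regular budget $o(1/\log\tau)$. Then $(\mu^{(T)})$ converges to $\mathcal N$.*

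*Proof.* By Propositions 1, 3 and 4, each group has $\limsup_TZ^{(T)}\le0$. □

In particular, regret matching converges in every routing game with continuous latencies, alone or alongside any of these other learners. For its quite different behavior in finite potential games, see Anagnostides et al. (2026).

### 4.3. The logarithmic factor

Harvey et al. (2019) showed that the logarithm in the bound of Shamir & Zhang is necessary for subgradient descent in high dimension. For general algorithms with a given rate, it is already necessary on two links.

**Proposition 5.** *Consider two parallel links with constant latencies $1$ and $0$, and let $\Theta=[0,1]^2$. Let $b$ be a regular budget tending to zero, and let $I$ be an infinite set of days. There is a full-information algorithm with rate $3b$ whose use by all players gives $v_T\ge\frac12\min(1,b_T\log T)$ for infinitely many $T\in I$.*

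Hence a regular rate $O(b)$ forces convergence in all routing games if and only if $b_T\log T\to0$.

*Proof.* Let $y_\tau$ be the probability of the first link, with $y_1=0$, and let $f_\tau=\ell_1^{(\tau)}-\ell_2^{(\tau)}$. A *normal step* sets $y_{\tau+1}$ to the projection of $y_\tau-b_\tau f_\tau$ on $[0,1]$.

Choose a sparse sequence of days $T\in I$, and for each put $M=\lfloor\min(T/2,e^{1/b_T})\rfloor$. If $T-M<\tau<T$ and $f_1=\dots=f_\tau=1$, the algorithm instead takes the *special step*
$$y_{\tau+1}=b_T\log\frac M{T-\tau}.$$
Since $\sum b_\tau=\infty$, we can space the chosen days so that $y$ is back at $0$ before each series of special steps. In the game $f_\tau=1$ always, so $v_T=y_T=b_T\log M$. This gives the lower bound for all large chosen $T$.

To verify the rate, take any sequence of states, fix $z\in[0,1]$ and let $W_\tau=(y_\tau-z)^2/(2b_\tau)$. Regularity gives $1/b_{\tau+1}-1/b_\tau\le b_\tau/2$, so every normal step satisfies
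$$f_\tau(y_\tau-z)+W_{\tau+1}-W_\tau\le b_\tau.$$

Consider $j$ consecutive special steps starting on day $r$, and suppose $z\ge y_r$. Since $T-r+1\ge j+1$,
$$\sum_{i=0}^{j-1}(y_{r+i}-z)\le b_T\sum_{i=0}^{j-1}\log\frac j{j-i}\le jb_T,$$
$$(y_{r+j}-z)^2-(y_r-z)^2\le(y_{r+j}-y_r)^2\le b_T^2\log^2(j+1)\le jb_T^2.$$
Over these steps, the terms $f_\tau(y_\tau-z)+W_{\tau+1}-W_\tau$ therefore sum to at most $2\sum_{\tau=r}^{r+j-1}b_\tau$.

Within an interval $[s,t]$, each maximal run of special steps starts on day $s$ or at $y=0$. Taking $z=y_s$ and telescoping gives $S^{(s,t)}\le2\sum_{\tau=s}^tb_\tau$. Taking $s=1$ and $z\in\{0,1\}$ gives $R^{(t)}\le\frac12+2\sum_{\tau\le t}b_\tau$. □

### 4.4. Random latencies

Private noise is already part of the feedback models. Shocks such as weather affect everyone and do not average out. Suppose now that $\theta^{(\tau)}$ is a random element of $\bigcap_k\Theta_k$ whose conditional mean, given the earlier states, is $\theta(\mu^{(\tau)})$. The flows are still given by the integral in (2), and are assumed measurable in the earlier states.

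Assume that each player has a regular rate $b(x)$, as undominated players with regular budgets do, and that $b=\int b(x)\,dm$ is finite. Then $b$ is regular. In this subsection $S^{(s,t)}$ denotes self-regret integrated over the players, with $S^{(s,s-1)}=0$.

On vectors whose coordinates sum to zero within each population, define
$$\|z\|=\sum_kF_k\max_{\theta\in\Theta_k}\langle\ell^k(\theta),z^k\rangle.$$
By Assumption 2 this is a seminorm, and $\|\mu-\nu\|\le1$ for $\mu,\nu\in\Delta$.

For stochastic gradient descent, Harvey et al. (2019) control the noise by bounding distances between iterates through the update formula. Here such a bound follows from the rate alone.

**Lemma 2.** *For every sequence of states and all $s\le t$,*
$$\|\mu^{(t)}-\mu^{(s)}\|^2\le4b_s\big[(t-s+1)b_s-S^{(s,t-1)}\big].$$

*Proof.* The rate bounds hold for all sequences of states, even if each population receives a different one. Maximizing $S^{(\tau,\tau+1)}\le2b_\tau$ over the states of day $\tau+1$ shows that $\|\mu^{(\tau+1)}-\mu^{(\tau)}\|\le2b_\tau$ always.

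Let $D=\|\mu^{(t)}-\mu^{(s)}\|$. Keep the states before day $t$, and then give each population, for $j$ days, a state attaining its maximum in $D$. Day $t+i$ adds at least $D-2ib_s$ to the self-regret, so
$$S^{(s,t-1)}+jD-j(j-1)b_s\le(t-s+j)b_s.$$
Let $j$ be an integer nearest to $D/(2b_s)$. Then $jD-j^2b_s\ge D^2/(4b_s)-b_s/4$, which proves the claim. □

**Theorem 3.** *For $0<\varepsilon<1$, with probability at least $1-\varepsilon$, simultaneously for all $T$,*
$$V(\mu^{(T)})-V_{\mathcal N}\le1600\,(5+\log T)\log(4T^3/\varepsilon)\,b_T.$$
*In particular, if $b_T=o(1/\log^2T)$, then $(\mu^{(T)})$ converges to $\mathcal N$ almost surely.*

*Proof.* Put $\xi_\tau=\ell(\theta(\mu^{(\tau)}))-\ell(\theta^{(\tau)})$, $l_T=5+\log T$, $\Lambda_T=\log(4T^3/\varepsilon)$ and $G_T=1600\,l_T\Lambda_T$.

If $z_\tau$ is determined by the states before day $\tau$, then $\langle\xi_\tau,z_\tau\rangle_F$ is conditionally centered and lies in an interval of length $2\|z_\tau\|$. By Hoeffding's lemma and Ville's inequality, for fixed $\lambda>0$ and with probability at least $1-e^{-\Lambda_T}$,
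$$\sum_{\tau\le t}\langle\xi_\tau,z_\tau\rangle_F\le\frac\lambda2\sum_{\tau\le t}\|z_\tau\|^2+\frac{\Lambda_T}\lambda\quad\text{for all }t\le T.\tag{7}$$
Fix $\mu^\star\in\mathcal N$. For each $T$, apply (7) with the following $T+1$ choices:

1. for each $s<T$, $z_\tau=(\mu^{(\tau)}-\mu^{(s)})\mathbf 1_{\tau\ge s}$ and $\lambda=1/(4(T-s)b_s)$;
2. $z_\tau=\sum_{s<\tau}\dfrac{\mu^{(\tau)}-\mu^{(s)}}{(T-s)(T-s+1)}$ and $\lambda=1/(784\,l_Tb_T)$;
3. $z_\tau=(\mu^{(\tau)}-\mu^\star)/T$ and $\lambda=\sqrt T$.

The total failure probability is at most $\sum_T\varepsilon/(2T^2)<\varepsilon$. On the remaining event we prove $v_T\le G_Tb_T$ by induction on $T$.

By (1), Lemma 1 and Proposition 4(a),
$$v_T\le l_Tb_T+Y_2+Y_3,\tag{8}$$
where $Y_2$ and $Y_3$ are the left sides of (7) at $t=T$ for choices 2 and 3. Since $b_T\ge1/\sqrt T$, we have $Y_3\le2\Lambda_Tb_T$.

Fix $s<T$. Put $j=T-s$ and $D_s=\max_{s\le t\le T}\|\mu^{(t)}-\mu^{(s)}\|$. By (1), the inequality $v_\tau\ge0$ and choice 1,
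$$-S^{(s,t-1)}\le jv_s+\frac{D_s^2}{8b_s}+4jb_s\Lambda_T\qquad(s\le t\le T).$$
Substituting in Lemma 2 and rearranging gives $D_s^2\le8jb_s(v_s+6\Lambda_Tb_s)$. The induction hypothesis then yields $D_s\le4b_s\sqrt{jG_T}$.

Regularity gives $b_{T-j}\le b_T\big(1+\sqrt{j/(T-j)}\big)$. With $i=T-\tau+1$, the vectors of choice 2 therefore satisfy
$$\|z_\tau\|\le4b_T\sqrt{G_T}\sum_{j=i}^{T-1}\Big(\frac1{j^{3/2}}+\frac1{j\sqrt{T-j}}\Big)\le28\,b_T\sqrt{G_T/i}.$$
Here we used $\sum_{j\ge i}j^{-3/2}\le3/\sqrt i$ and $\sum_{j<T}(j(T-j))^{-1/2}\le4$. It follows that $\sum_\tau\|z_\tau\|^2\le784\,b_T^2G_Tl_T$, and (7) gives
$$Y_2\le\tfrac12G_Tb_T+784\,l_T\Lambda_Tb_T.$$
By (8), $v_T\le\frac12G_Tb_T+786\,l_T\Lambda_Tb_T\le G_Tb_T$. □

## 5. Conclusion

For polynomial regret bounds, no-regret learning can fail to converge in selfish routing only if some players follow plans that are dominated by their own standard of regret. When such plans are excluded, traffic approaches equilibrium on every day, within a logarithmic factor of the rate that regret gives for averages. This requires no common parameters and allows noisy or partial feedback. The result complements the theorem of Krichene et al. (2014), which concerns discounted regret and is not a special case of ours.

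Three questions remain. The algorithm of Proposition 5 is not claimed to be undominated, so the logarithm in Theorem 2 may be removable. Proposition 2 is non-constructive, and it would be useful to know when nearly undominated algorithms can be computed efficiently. Finally, Proposition 1 concerns a single learner and holds in any game, which invites the study of undominated learning in games without a convex potential.

## References

Anagnostides, I., Tewolde, E., Zhang, B. H., Panageas, I., Conitzer, V., and Sandholm, T. Convergence of regret matching in potential games and constrained optimization. In *ICLR*, 2026.

Beckmann, M., McGuire, C. B., and Winsten, C. B. *Studies in the Economics of Transportation*. Yale University Press, 1956.

Blum, A., Even-Dar, E., and Ligett, K. Routing without regret: on convergence to Nash equilibria of regret-minimizing algorithms in routing games. In *PODC*, 2006.

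Bubeck, S., Cesa-Bianchi, N., and Kakade, S. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

Dani, V., Hayes, T., and Kakade, S. The price of bandit information for online optimization. In *NIPS 20*, 2008.

de Rooij, S., van Erven, T., Grünwald, P., and Koolen, W. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15, 2014.

Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. In *ICML*, 2025.

Hart, S. and Mas-Colell, A. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

Harvey, N., Liaw, C., Plan, Y., and Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

Kamble, V., Loiseau, P., and Walrand, J. An approximate dynamic programming approach to repeated games with vector losses. *Operations Research*, 72, 2024.

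Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

Koolen, W. The Pareto regret frontier. In *NIPS*, 2013.

Krichene, S., Krichene, W., Dong, R., and Bayen, A. Convergence of heterogeneous distributed learning in stochastic routing games. In *Allerton Conference*, 2015.

Krichene, W., Drighès, B., and Bayen, A. On the convergence of no-regret learning in selfish routing. In *ICML*, 2014.

Kuhn, H. W. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

Lattimore, T. The Pareto regret frontier for bandits. In *NIPS*, 2015.

Lattimore, T. and György, A. Mirror descent and the information ratio. In *COLT*, 2021.

Michou, K., Kontalexi, M., and Fotakis, D. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861, 2026.

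Orabona, F. and Pál, D. Parameter-free stochastic optimization of variationally coherent functions. arXiv:2102.00236, 2021.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *ICML*, 2013.

Sun, Y. The exact law of large numbers via Fubini extension and characterization of insurable risks. *Journal of Economic Theory*, 126, 2006.

Tammelin, O. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

Vu, D. Q., Antonakopoulos, K., and Mertikopoulos, P. Fast routing under uncertainty: adaptive learning in congestion games via exponential weights. In *NeurIPS*, 2021.
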